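# Short proofs of asymptotic normality for local linear and two-step estimators with mixing errors independent of the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martins-Filho and Yao (2009) obtained the limiting distributions of the local linear estimator and of a two-step estimator when regressors and errors are heterogeneous and strongly mixing. We give short proofs in their setting of a scalar regressor independent of the errors. After conditioning on the design, a telescoping identity replaces the blocking argument, and a count with two cases replaces the analysis of sixfold sums. Several bandwidth conditions drop out. We make explicit two conditions on which the original proofs rely: the mixing rate of the errors must match their moments, and the first-stage fits of the two-step estimator must be taken where the design is not sparse. Examples show that the printed statements fail without them. For nonnegative kernels bounded away from zero near the origin, the second condition is relaxed to a tightness condition.

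*AMS subject classifications:* 62G08, 62G20

*Keywords:* Local linear estimation; Strong mixing; Lindeberg method; Prewhitening

## 1. Introduction

Consider the regression model

$$Y_i=m(X_i)+U_i,\qquad E(U_i)=0,\qquad E(U_iU_j)=\omega_{ij}(\theta_0),\tag{1}$$

where $X_i$ is scalar and the sequences $\{X_i\}$ and $\{U_i\}$ are independent of each other. The local linear estimator of $m$ was studied by Fan [5] for independent data and by Masry and Fan [9] for stationary mixing data. Ruckstuhl et al. [13] and Xiao et al. [17] reduced its variance by prewhitening, for clustered and autocorrelated errors respectively. Martins-Filho and Yao [8] treated both kinds of estimator under a general covariance and without stationarity. Su et al. [16] later extended and improved their two-step procedure.

The proofs in [8] are long. The local linear estimator ([8, Theorem 2]) is handled with truncation, an exponential inequality and Bernstein's large and small blocks. The two-step estimator ([8, Theorems 3 and 4]) also requires sixfold sums, which are divided into seven cases and many subcases.

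Our first contribution is a short proof of the local linear result. Given the design, the stochastic error is a weighted sum of mixing variables with fixed weights. Its characteristic function differs from a Gaussian one by at most a sum over pairs of weights and a Lyapunov term. Two given weights are both nonzero with probability $O(h^2)$, where $h$ is the bandwidth, and this makes the sum over pairs negligible. No blocks, truncation levels or lag cut-offs have to be chosen.

Our second contribution is a short treatment of the two-step estimator. Given the design, the noise passed on by the first stage has a variance controlled by one quadratic form. To bound it we only ask whether two pairs of indices overlap. The feasible version then follows in a few lines.

Two hypotheses used in the proofs of [8] are not explicit in the statements there. The mixing series must converge at an exponent for which the errors have moments (Assumption A4). In the two-step result, the points at which the first stage is evaluated must be controlled (Assumption A7). The statements are false without these hypotheses, so we include them.

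The method has clear antecedents. The first step of Lemma 2 is the dependent Lindeberg lemma of Bardet et al. [1, Lemma 3]. Telescoping the resulting covariance is a device of Rio [12], and the bound has the form of Newman's inequality for associated variables [11]. Lindeberg arguments have replaced blocking in density estimation [1,4] and for weakly dependent arrays [10]. Longla and Peligrad [7] give a short proof for an iid design by conditioning on the responses. Conditioning on the design and the representation (A.3) are standard in local polynomial theory [6,14], and Lemma 4 is in the spirit of Stone's conditions on regression weights [15]. What we add is the use of the telescoping bound conditionally on the design, the treatment of the first stage, and the examples. The only result on dependent variables that we quote is Davydov's covariance inequality.

Section 2 treats the local linear estimator and Section 3 the two-step estimator. Section 4 contains the examples and Section 5 a summary. Proofs of the lemmas and theorems are in Appendix A.

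## 2. The local linear estimator under a general error covariance

Let $K$ be a kernel and $h=h_n$ a bandwidth. For $t\in\mathbb R$ put $z_i=(X_i-t)/h$, $e=(1,0)'$ and

$$S_n(t)=\frac1{nh}\sum_{i=1}^nK(z_i)\binom1{z_i}(1,z_i),\qquad w_i(t)=\frac1{nh}\,e'S_n(t)^{-1}\binom1{z_i}K(z_i).\tag{2}$$

The local linear estimator is $\check m(t)=\sum_iw_i(t)Y_i$. Its weights reproduce affine functions, since $\sum_iw_i(t)=1$ and $\sum_iw_i(t)z_i=0$. The target point $x$ is fixed. If $S_n(x)$ is singular, an event whose probability will tend to zero, we set the weights at $x$ to zero.

We write $f_i$ for the density of $X_i$, $\bar f_n=n^{-1}\sum_if_i$ and $\Omega=(\omega_{ij})$. The letter $C$ denotes constants independent of $n$ and of the indices. The strong mixing coefficient $\alpha_X(j)$ is the supremum of $|P(F\cap F')-P(F)P(F')|$ over $k$, $F\in\sigma(X_i:i\le k)$ and $F'\in\sigma(X_i:i\ge k+j)$. We define $\alpha_U(j)$ likewise.

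Call a compact set $G$ *regular* if the $f_i$ are Lipschitz on a common neighbourhood of $G$ with a common constant, and $\liminf_n\inf_G\bar f_n>0$.

**Assumption A1.** The densities of $X_i$ and of $(X_i,X_j)$, $i\ne j$, are bounded by $C$. The set $\{x\}$ is regular and $\bar f_n(x)\to\bar f(x)$.

**Assumption A2.** $K$ is bounded, measurable and symmetric, and vanishes outside $[-1,1]$. Also $\int K=1$ and $\sigma_K^2=\int z^2K(z)\,dz\ne0$.

**Assumption A3.** $\{U_i\}$ is independent of $\{X_i\}$, with $EU_i=0$ and $E|U_i|^\delta\le C$ for some $\delta>2$. Moreover $n^{-1}\sum_i\omega_{ii}f_i(x)\to\bar\omega_f(x)$.

**Assumption A4.** $\sum_j\alpha_X(j)^{1/2}<\infty$ and $\sum_j\alpha_U(j)^{1-2/\delta}<\infty$.

**Assumption A5.** $m$ is twice differentiable and $|m''|\le C$.

The errors may depend on $n$, provided that the bounds on their moments and mixing coefficients do not.

These assumptions follow from those used in [8], after rescaling the support of $K$. The condition $\sigma_K^2\neq0$ is needed there to invert the limit of $S_n(x)$. Assumption A4.1 of [8] requires mixing of size $-2$, that is, $\alpha(j)=O(j^{-2-\epsilon})$, which makes our first series converge. It also lists $\sum_jj^a\alpha(j)^{1-2/\delta}<\infty$ with $a>1-2/\delta$, and the proof uses this together with $E|U_i|^\delta\le C$ for the same $\delta$. That makes our second series converge. Example 1 shows that size $-2$ with an unrelated $\delta>2$ is not enough.

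We need two supporting results.

**Lemma 1.** *Assume A1 and A4, and let $h\to0$. Let $\psi$ be bounded and measurable with compact support, and let $|q_i|\le C$ be nonrandom, possibly depending on $n$. Put $T(t)=(nh)^{-1}\sum_iq_i\psi((X_i-t)/h)$ and let $G$ be regular.*

*(i) Uniformly in $t\in G$, $\operatorname{Var}T(t)\le C/(nh)$ and $ET(t)=n^{-1}\sum_iq_if_i(t)\int\psi+O(h)$.*

*(ii) If $q_i=1$, $\psi$ is continuous almost everywhere and $nh^2\to\infty$, then $\sup_G|T-\bar f_n\int\psi|=o_p(1)$.*

**Lemma 2.** *Let $U_1,\dots,U_n$ be centred with $E|U_j|^\delta\le C$ for some $\delta>2$, and put $p=\min(\delta,3)$. For all real $c_1,\dots,c_n$,*

$$\Big|Ee^{\mathrm i\sum_jc_jU_j}-e^{-\frac12\sum_jc_j^2\omega_{jj}}\Big|\le C\sum_{k<j}|c_kc_j|\,\alpha_U(j-k)^{1-2/\delta}+C\sum_j|c_j|^p.$$

**Theorem 1.** *Assume A1–A5, $h\to0$ and $nh\to\infty$. Then*

$$\sqrt{nh}\,\big(\check m(x)-m(x)-B_n\big)\xrightarrow{d}N\Big(0,\ \frac{\bar\omega_f(x)}{\bar f(x)^2}\int K^2\Big),$$

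*where $B_n=\sum_iw_i(x)m(X_i)-m(x)=\frac{h^2}2\sigma_K^2m''(x)+o_p(h^2)$.*

This is the conclusion of [8, Theorem 2]. We do not need its conditions $\ln n/(nh^3)\to0$ and $h^2\ln n\to0$, its block-length condition A4.3, or any smoothness of $K$.

## 3. Two-step estimation

Factor $\Omega=PP'$, write $P^{-1}=(v_{ij})$ and $H=\operatorname{diag}(v_{ii}^{-1})$, and put

$$A=(a_{ij})=HP^{-1}-I_n.$$

Thus $a_{ii}=0$, and $a_{ij}=v_{ij}/v_{ii}$ for $i\ne j$. Let $\vec y$, $U$ and $\vec m$ be the vectors with entries $Y_i$, $U_i$ and $m(X_i)$.

The first stage computes the vector $L\vec y$ of fits $\check m(X_j)$ with bandwidth $h$, so that $L_{jl}=w_l(X_j)$. If $S_n(X_j)$ is singular we set $\check m(X_j)=Y_j$, which is the least squares fit at an isolated point.

The second stage uses the vector $w$ of weights (2) at $x$, computed with a bandwidth $g=g_n$. The estimator of [8] is

$$\hat m(x)=w'\check Z,\qquad \check Z=\vec y+A(\vec y-L\vec y).\tag{3}$$

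**Assumption A6.**

1. $U=P\varepsilon$, where the $\varepsilon_i$ are iid with mean zero and variance one, $P$ is invertible and $v_{ii}\neq0$.
2. The absolute row and column sums of $A$ are bounded by $C$.
3. $n^{-1}\sum_iv_{ii}^{-2}f_i(x)\to\bar\omega^*_f(x)$.
4. $K$ is continuous almost everywhere, and any four distinct regressors have a joint density bounded by $C$.

Items 1–3 come from Assumption A6 and Theorem 3 of [8]. Item 4 replaces the Lipschitz condition on $K$ and the bounds on joint densities of up to six regressors used there.

Call the pair $(i,j)$ *linked* if $a_{ij}\ne0$.

**Assumption A7.** One of the following holds.

(a) There is a regular $G$ such that, with probability tending to one, $X_j\in G$ for every linked pair $(i,j)$ with $|X_i-x|\le g$.

(b) $K\ge0$, and $K$ is bounded away from zero near the origin. For every $\epsilon>0$ there is a regular $G$ such that $P(|X_i-x|\le g,\ X_j\notin G)\le\epsilon g$ for all linked pairs and all large $n$.

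Assumption A7 is not in the printed statement of [8, Theorem 3], and Example 2 shows that this statement fails without it. The proof in [8] takes an expansion of $\check m$ that is uniform on a regular set and applies it at the points $X_j$. It therefore presupposes (a).

Condition (a) is restrictive, so we also treat (b). The tightness requirement in (b) holds for iid regressors with a Lipschitz density $f$, on taking $G=\{t:|t|\le M,\ f(t)\ge1/M\}$ with $M$ large. It holds for iid uniform regressors, on slightly shrinking the support. It also holds for stationary Gaussian regressors, since given $X_i$ near $x$, the variable $X_j$ is normal with bounded mean and variance.

**Theorem 2.** *Assume A1–A7, $nh^2\to\infty$, $h/g\to0$ and $g=O(n^{-1/5})$. Then*

$$\sqrt{ng}\,\Big(\hat m(x)-m(x)-\frac{g^2}2\sigma_K^2m''(x)\Big)\xrightarrow{d}N\Big(0,\ \frac{\bar\omega_f^*(x)}{\bar f(x)^2}\int K^2\Big).$$

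This is the conclusion of [8, Theorem 3], under the same bandwidth conditions ($nh^2\to\infty$ is a standing assumption there). Corollary 1 of [8] is the case $H=I_n$.

When $\theta_0$ is unknown, let $\dot m(x)$ be (3) with $A=A(\theta_0)$ replaced by $A(\dot\theta)$. The structure assumed next is that of conditions TA 4.1–4.2 in [8].

**Theorem 3.** *Let the assumptions of Theorem 2 hold and let $\dot\theta-\theta_0=o_p(1)$. Suppose that $A(\theta)=\sum_{r=1}^W\phi_{rn}(\theta)A_r$ with $W$ fixed, where:*

1. *each $A_r$ is a nonrandom zero–one matrix with zero diagonal and at most $C$ ones in each row and column;*
2. *each $\phi_{rn}$ converges, uniformly near $\theta_0$, to a function continuous at $\theta_0$;*
3. *A7 holds when every pair at which some $A_r$ is nonzero is counted as linked.*

*Then $\sqrt{ng}\,(\dot m(x)-\hat m(x))=o_p(1)$.*

## 4. Two examples

In both examples $K$ is the Epanechnikov kernel and $m=0$. Neither example is used in the proofs.

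### 4.1. The mixing rate must match the moments

**Example 1.** Let the $X_i$ be iid standard normal and $h=n^{-1/5}$. For $k\ge2$, divide the integers in $(16^{k-1},16^k]$ into $\frac{15}{16}\ell^3$ consecutive blocks of length $\ell=2^k$. Independently give each block a shock, equal to $\pm\ell^{10/7}$ with probability $\ell^{-3}/2$ each and to zero otherwise. Let $U_i$ be an independent standard normal variable plus the shock of the block containing $i$, if there is one.

Then $E|U_i|^{2.1}\le C$ and $\omega_{ii}\to1$. At most one block meets both sides of a gap of length $j$, and the two sides are independent given its shock. That shock is nonzero with probability at most $j^{-3}$, so $\alpha_U(j)\le j^{-3}$. The process is therefore of size $-2$, and the other hypotheses of [8, Theorem 2] hold, with $s_n=[n^{1/3}]$ in its A4.3.

Take $n=16^k$, so that $\ell=n^{1/4}$. With probability tending to $1-e^{-15/16}$, some block of length $\ell$ has a nonzero shock. Let $D$ be the first such block. Since $\ell h\to\infty$ and $D$ is independent of the design, (A.3) and Chebyshev's inequality give $\sum_{i\in D}w_i(x)=(1+o_p(1))\ell/n$. This shock contributes

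$$\pm(1+o_p(1))\sqrt{nh}\,\ell^{17/7}/n=\pm(1+o_p(1))\,n^{1/140}$$

to $\sqrt{nh}\,\check m(x)$. Its sign is independent of everything else, so with conditional probability at least $1/2$ the total is at least this large in modulus. Hence $\sqrt{nh}\,\check m(x)$ is not tight.

### 4.2. The first-stage points must be controlled

**Example 2.** Let the regressors be independent, with $X_{2k}\sim N(0,1)$ and $X_{2k-1}\sim N(k^2,1)$. Let $U$ be a stationary Gaussian AR(1) process with coefficient $\rho\in(0,1)$ and unit innovation variance, and let $P$ be lower triangular. Take $g=n^{-1/5}$ and $h=n^{-1/4}$. All printed hypotheses of [8, Theorem 3] hold, with $\bar f$ equal to half the standard normal density. For $i\ge2$,

$$\check Z_i=Y_i-\rho\,\big(Y_{i-1}-\check m(X_{i-1})\big).$$

With probability tending to one, $|X_i-EX_i|\le2\sqrt{\ln n}$ for all $i\le n$, and no $X_i$ with $i\le2\ln n$ lies within $g$ of $x$. On this event, for large $n$, every $i$ with $|X_i-x|\le g$ is even, and no other regressor lies within $h$ of $X_{i-1}$.

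Thus $S_n(X_{i-1})$ is singular, and the estimator as printed in [8] is undefined. With the least squares value $\check m(X_{i-1})=Y_{i-1}$ we get $\check Z_i=Y_i$, so $\hat m(x)$ is the ordinary local linear estimator with bandwidth $g$. By Theorem 1, its limiting variance is $(1-\rho^2)^{-1}$ times the one claimed.

## 5. Summary

For a scalar regressor independent of the errors, the limit theorems of [8] follow from Davydov's inequality and elementary estimates once we condition on the design. The local linear result needs only $h\to0$ and $nh\to\infty$ under A1–A5. The two-step results also need A6, undersmoothing, and the control of the first-stage points in A7. The examples show that neither A7 nor the link between mixing rate and moments can simply be omitted.

## Appendix A

We use Davydov's inequality ([2]; see [3, Section 1.2.2, Theorem 3]). If $\xi$ and $\zeta$ are real and measurable with respect to two $\sigma$-algebras with mixing coefficient $\alpha$, then for $2<\delta\le\infty$,

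$$|\operatorname{Cov}(\xi,\zeta)|\le8\,\alpha^{1-2/\delta}\|\xi\|_\delta\|\zeta\|_\delta.\tag{A.1}$$

For complex variables, with $\operatorname{Cov}(\xi,\zeta)=E\xi\zeta-E\xi\,E\zeta$, it holds with 32 in place of 8.

Write $X=(X_1,\dots,X_n)$, and $\|\cdot\|$ for the Euclidean or operator norm. By (A.1), A3 and A4, the symmetric matrix $\Omega$ has bounded absolute row sums, so $\|\Omega\|\le C$. For any vector $u$ that is a function of $X$, it follows that

$$E[(u'U)^2\mid X]=u'\Omega u\le C\|u\|^2.\tag{A.2}$$

**Proof of Lemma 1.** (i) The formula for the mean follows from $ET(t)=n^{-1}\sum_iq_i\int\psi(z)f_i(t+hz)\,dz$.

Each term $q_i\psi((X_i-t)/h)$ has variance at most $Ch$. The covariance of two distinct terms is at most $Ch^2$ in modulus by A1, and at most $C\alpha_X(|i-j|)$ by (A.1). It is therefore at most the geometric mean $Ch\,\alpha_X(|i-j|)^{1/2}$. Summing gives $\operatorname{Var}T(t)\le Cnh/(nh)^2$.

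(ii) Fix $\eta\in(0,1)$. Let $\psi_\eta(z)$ be the oscillation of $\psi$ on $(z-\eta,z+\eta)$, and let $T_\eta$ be the corresponding average. Choose $O(1/h)$ points $t_k\in G$ such that each $t\in G$ satisfies $|t-t_k|<\eta h$ for some $k$. For that $k$, $|T(t)-T(t_k)|\le T_\eta(t_k)$.

By (i), Chebyshev's inequality and a union bound, the probability that some $T(t_k)$ or $T_\eta(t_k)$ differs from its mean by more than a fixed amount is $O(1/(nh^2))$. Hence

$$\sup_G\Big|T-\bar f_n\int\psi\Big|\le C\int\psi_\eta+o_p(1),$$

with $C$ independent of $\eta$. By bounded convergence, $\int\psi_\eta\to0$ as $\eta\to0$. □

**The weights.** Lemma 1 with $\psi(z)=z^jK(z)$, $j=0,1,2$, gives $S_n(t)=\bar f_n(t)\operatorname{diag}(1,\sigma_K^2)+o_p(1)$. Therefore, uniformly in $i$,

$$nh\,w_i(t)=K(z_i)\big\{\bar f_n(t)^{-1}+o_p(1)\big\}.\tag{A.3}$$

Applying the lemma to $\psi=|K|$ as well, we find that with probability tending to one

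$$|w_i(t)|\le\frac C{nh}1\{|X_i-t|\le h\}\ \text{ for all }i,\qquad\sum_i|w_i(t)|\le C.\tag{A.4}$$

Both statements hold at $t=x$ when $nh\to\infty$. They hold uniformly on a regular set when $nh^2\to\infty$ and $K$ is continuous almost everywhere.

**Proof of Lemma 2.** Let $T_j=\sum_{k\le j}c_kU_k$ and $T_0=0$. Then $Ee^{\mathrm iT_j}=Ee^{\mathrm iT_{j-1}}\,Ee^{\mathrm ic_jU_j}+\Delta_j$, where

$$\Delta_j=\operatorname{Cov}\big(e^{\mathrm iT_{j-1}},e^{\mathrm ic_jU_j}\big)=\sum_{k<j}\operatorname{Cov}\big(e^{\mathrm iT_k}-e^{\mathrm iT_{k-1}},\ e^{\mathrm ic_jU_j}-1\big).$$

In the $k$th covariance, the first argument depends only on $U_1,\dots,U_k$ and has modulus at most $|c_kU_k|$. The second has modulus at most $|c_jU_j|$. So (A.1) gives

$$|\Delta_j|\le C\sum_{k<j}|c_kc_j|\,\alpha_U(j-k)^{1-2/\delta}.$$

Put $\rho_j=e^{-c_j^2\omega_{jj}/2}$. We have $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^p$ for real $y$, and $|e^{-y}-1+y|\le y^{p/2}$ for $y\ge0$. These give $|Ee^{\mathrm ic_jU_j}-\rho_j|\le C|c_j|^p$. Thus

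$$\big|Ee^{\mathrm iT_j}-\rho_jEe^{\mathrm iT_{j-1}}\big|\le|\Delta_j|+C|c_j|^p.$$

Since $0<\rho_j\le1$, iterating over $j$ proves the lemma. □

**Proof of Theorem 1.** Write $w_i=w_i(x)$, so that $\check m(x)-m(x)=B_n+\sum_iw_iU_i$. The weights reproduce affine functions, so Taylor's formula, (A.3), (A.4) and Lemma 1(i) give

$$B_n=\frac{h^2}2\sum_iw_i\{m''(x)z_i^2+o(1)\}=\frac{h^2}2\sigma_K^2m''(x)+o_p(h^2).$$

By (A.3) and Lemma 1(i) with $\psi=K^2$ and $q_i=\omega_{ii}$,

$$s_n^2:=nh\sum_iw_i^2\omega_{ii}\xrightarrow{p}s^2:=\frac{\bar\omega_f(x)}{\bar f(x)^2}\int K^2.$$

Fix $\lambda\in\mathbb R$ and put $I_i=1\{|X_i-x|\le h\}$. Since $U$ is independent of $X$, we may apply Lemma 2 conditionally on $X$ with $c_i=\lambda\sqrt{nh}\,w_i$. On the event (A.4),

$$\Big|E\big[e^{\mathrm i\lambda\sqrt{nh}\sum_iw_iU_i}\mid X\big]-e^{-\lambda^2s_n^2/2}\Big|\le\frac C{nh}\sum_{k<j}I_kI_j\,\alpha_U(j-k)^{1-2/\delta}+\frac C{(nh)^{p/2}}\sum_jI_j.$$

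Now $EI_kI_j\le Ch^2$ and $EI_j\le Ch$, so the right side has expectation $O(h+(nh)^{1-p/2})=o(1)$. The conditional characteristic function therefore tends to $e^{-\lambda^2s^2/2}$ in probability. It is bounded, so its expectation has the same limit. □

From now on the assumptions of Theorem 2 are in force, $w$ is the second-stage weight vector, and $I_i=1\{|X_i-x|\le g\}$. By (A.4) with bandwidth $g$, with probability tending to one,

$$|w_i|\le\frac{CI_i}{ng}\ \text{ for all }i,\qquad\sum_i|w_i|\le C,\qquad\sum_j|(A'w)_j|\le C.\tag{A.5}$$

Note also that $\sqrt{ng}\,h^2=\sqrt{ng^5}\,(h/g)^2\to0$.

**Lemma 3.** *Let $G$ be regular and put $b_j=(A'w)_j1\{X_j\in G\}$. Then $\sqrt{ng}\,b'(L\vec y-\vec m)=o_p(1)$.*

**Proof.** Work on the event where (A.5) holds and (A.4) holds throughout $G$. We have $L\vec y-\vec m=(L\vec m-\vec m)+LU$.

For $X_j\in G$, Taylor's formula and (A.4) give $|(L\vec m-\vec m)_j|\le Ch^2$. Hence $\sqrt{ng}\,|b'(L\vec m-\vec m)|\le C\sqrt{ng}\,h^2\to0$.

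By (A.2), it remains to prove that $ng\|L'b\|^2=o_p(1)$. For $X_j,X_k\in G$, (A.4) gives $|(LL')_{jk}|\le C(nh)^{-1}1\{|X_j-X_k|\le2h\}$. Therefore

$$ng\|L'b\|^2\le\frac C{n^2gh}\sum_{i,j,l,k}|a_{ij}||a_{lk}|\,I_iI_l\,1\{X_j\in G,\ |X_k-X_j|\le2h\}.$$

Only terms with $i\ne j$ and $l\ne k$ occur. There are two cases.

- *The pairs $\{i,j\}$ and $\{l,k\}$ are disjoint.* The four indices are then distinct, and the product of indicators has expectation at most $Cg^2h$, because $G$ is bounded. The coefficients $|a_{ij}||a_{lk}|$ sum to at most $Cn^2$.
- *The pairs overlap.* The expectation is at most $EI_i\le Cg$. For fixed $(i,j)$, the entry $a_{lk}$ lies in one of two rows or two columns of $A$, so the coefficients sum to at most $Cn$.

The right side thus has expectation $O(g+1/(nh))=o(1)$. □

**Proof of Theorem 2 under A7(a).** Put $\gamma=(I_n+A)U=H\varepsilon$. By (3),

$$\hat m(x)=w'(\vec m+\gamma)-w'A(L\vec y-\vec m).$$

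The $\gamma_i$ are independent and centred, with variances $v_{ii}^{-2}$. They are functions of $U$, so they are independent of $X$. By Minkowski's inequality and A6.2, $E|\gamma_i|^\delta\le C$. Theorem 1, with errors $\gamma_i$ and bandwidth $g$, therefore gives the asserted limit for $w'(\vec m+\gamma)$. The $o_p(g^2)$ part of the bias is negligible because $ng^5=O(1)$.

It remains to show that

$$\sqrt{ng}\;w'A(L\vec y-\vec m)=o_p(1).\tag{A.6}$$

Under A7(a), $A'w=b$ with probability tending to one, so this is Lemma 3. □

The extension to A7(b) rests on a deterministic fact.

**Lemma 4.** *Suppose that $K\ge0$, and $K\ge\kappa>0$ on $[-\eta,\eta]$. For any distinct $X_1,\dots,X_n$,*

$$\max_j|(L\vec m-\vec m)_j|\le Ch^2,\qquad\|L\|\le C,$$

*where $C$ depends only on $K$ and $\sup|m''|$.*

**Proof.** Write $K_{jl}=K((X_l-X_j)/h)$. For any vector $u$ we have $(Lu)_j=\pi_j(X_j)$, where $\pi_j$ is an affine function minimizing $\sum_lK_{jl}(u_l-\pi_j(X_l))^2$. This includes the singular case, in which only $X_j$ has positive weight and the fit at $X_j$ is exact.

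For the first bound, fix $j$ with $S_n(X_j)$ nonsingular. We may replace $m$ by $r$, the difference between $m$ and its tangent at $X_j$. Within distance $h$ of $X_j$ we have $|r|\le Ch^2$ and $|r'|\le Ch$. The fitted slope is

$$\frac{\sum_{k,l}K_{jk}K_{jl}(X_k-X_l)\big(r(X_k)-r(X_l)\big)}{\sum_{k,l}K_{jk}K_{jl}(X_k-X_l)^2},$$

which is at most $Ch$ in modulus. The fitted line passes through the weighted centroid of the points $(X_l,r(X_l))$. Its value at $X_j$ is thus at most $Ch^2$ in modulus.

For the second bound, partition $\mathbb R$ into intervals of length $\eta h$. Let $D$ index the design points in one interval, and let $D^+$ index those within distance $h$ of that interval. A least squares projection does not increase the weighted norm, so for $j\in D$,

$$\kappa\sum_{l\in D}\pi_j(X_l)^2\le\sum_lK_{jl}\pi_j(X_l)^2\le\sum_lK_{jl}u_l^2\le C\sum_{l\in D^+}u_l^2.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto the span of $(1)_{l\in D}$ and $(X_l)_{l\in D}$. The vector $(\pi_j(X_l))_{l\in D}$ lies in its range, so the Cauchy–Schwarz inequality gives $\pi_j(X_j)^2\le\Pi_{jj}\sum_{l\in D}\pi_j(X_l)^2$. Since $\operatorname{tr}\Pi\le2$,

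$$\sum_{j\in D}(Lu)_j^2\le C\sum_{l\in D^+}u_l^2.$$

Each index belongs to at most $2/\eta+3$ of the sets $D^+$. Summing over the intervals gives $\|Lu\|^2\le C\|u\|^2$. □

**Proof of Theorem 2 under A7(b).** Only (A.6) needs a new argument. Fix $\epsilon>0$, take $G$ from A7(b), and write $A'w=b+b^*$ with $b$ as in Lemma 3. That lemma disposes of $b$.

The regressors are almost surely distinct, so Lemma 4 applies. On the event (A.5) it gives $\sqrt{ng}\,|b^{*\prime}(L\vec m-\vec m)|\le C\sqrt{ng}\,h^2\to0$. Together with (A.2) and the bound on the column sums of $A$, it also gives

$$ng\,E[(b^{*\prime}LU)^2\mid X]\le Cng\|b^*\|^2\le\frac C{ng}\sum_{i,j}|a_{ij}|\,I_i\,1\{X_j\notin G\}.$$

For large $n$ the last expression has expectation at most $C\epsilon$, with $C$ independent of $G$. By Chebyshev's inequality, for every $\lambda>0$,

$$\limsup_nP\big(\sqrt{ng}\,|w'A(L\vec y-\vec m)|>\lambda\big)\le C\epsilon/\lambda^2.$$

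As $\epsilon$ is arbitrary, (A.6) follows. □

**Proof of Theorem 3.** By (3),

$$\dot m(x)-\hat m(x)=\sum_{r=1}^W\{\phi_{rn}(\dot\theta)-\phi_{rn}(\theta_0)\}\,\{w'A_rU-w'A_r(L\vec y-\vec m)\}.$$

The first factor in each term is $o_p(1)$. The proof of (A.6) used only three properties of $A$: a zero diagonal, bounded absolute row and column sums, and support on linked pairs. So (A.6) holds for each $A_r$.

Finally, $\|A_r\|\le C$, so (A.2) and (A.5) give $E[(w'A_rU)^2\mid X]\le C\|w\|^2=O_p(1/(ng))$. The second factor is therefore $O_p((ng)^{-1/2})$, which proves the theorem. □
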